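# High-SNR Capacity Region of Long MIMO Two-way Multihop Networks in Static Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the high-SNR capacity region of long half-duplex multiple-input multiple-output (MIMO) two-way multihop networks in which every node interferes with every other. The network is a regular line of $n$ hops with $M$ antennas and power $P$ per node, path-loss exponent $\alpha>2$, and static Rayleigh fading known to all nodes. Any predetermined schedule is allowed. For fixed $\delta>0$ and $P^{\delta}\le n\le 2^{P^{1/(3\alpha)}}$, we prove that, with probability tending to one, the capacity region is within $O((\log\log P)^2/\log P)$ bit of an explicit polygon. The distributed relays thus serve each terminal asymptotically as well as one centralized antenna array. The result extends to arbitrary unicast traffic among a fixed number of terminals at mutual distance at least $P^{1/\alpha+\delta}$. For two terminals and all shorter lines, the gap is bounded in probability, uniformly in $n$ and $P$.**

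## I. Introduction

Two-way multihop networks gain spectral efficiency by letting all hops share one band. The price is interference from far nodes. Ramamonjison, Tran, Sakaguchi and Araki [1] observed that this interference saturates the end-to-end rate when only adjacent interference is cancelled. They optimized powers and beamformers in a distributed way and, in simulations with six nodes, came close to a centralized benchmark.

That benchmark is itself a beamforming scheme. Behind it lies a more basic question: how much rate must a long chain lose to far interference, to half-duplex operation and to the lack of a central processor, when any code may be used?

Existing results do not settle this. Lattice codes achieve a constant gap on the scalar two-way two-relay line when only neighbors hear each other [2]. With far links, decode-and-forward meets a deadlock between the two directions [3]. Noisy network coding [4] applies to any topology, but its gap grows with the number of nodes. For certain layered networks the gap has been reduced to a logarithm of the depth [5], and to a constant under fast fading [6]. Gastpar and Vetterli [7] obtained an asymptotically tight cut-set bound for one source and one destination joined by a single, increasingly large amplify-and-forward stage. In general, the cut-set bound is not tight for Gaussian relay networks [8].

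We show that, for long lines with static Rayleigh fading, the loss tends to zero at high SNR. This identifies the capacity region including its constant term. To our knowledge, even a gap bounded in the number of hops was not previously known for this network.

The main obstacle is the following. To attain the array gain, the relays next to a transmitting terminal must listen almost all the time, yet they must also report what they hear. Pausing the terminal for these reports would cost a nonvanishing rate. We instead let the relays send short, low-power reports while the terminal keeps transmitting. Groups of more distant relays, called hubs, take turns separating these signals. The hub data cross the line in parallel, during a negligible fraction of the time. A dual construction serves a receiving terminal.

Several ingredients are borrowed. Matched filtering by partitioned relays is from [9], [10]. Collecting quantized samples at many decoders in parallel is from hierarchical cooperation [11]. We also use binning [12], backward decoding [13], and the idea of shaping downlink quantization errors so that they cancel at the receiver [14].

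Section II gives the model and the theorems. Section III solves the transport problem, and Section IV combines it with an access scheme to prove the theorems. Section V compares the capacity with beamforming.

## II. Network model and Problem formulation

Nodes $0,\dots,n$ lie on a line with unit spacing, and each has $M$ antennas. In each slot a set $\mathcal S$ of nodes transmits, and every $j\notin\mathcal S$ receives

$$\mathbf y_j=\sum_{i\in\mathcal S}\mathbf H_{j,i}\mathbf x_i+\mathbf z_j,\qquad \mathbf H_{j,i}=|i-j|^{-\alpha/2}\mathbf G_{j,i}. \tag{1}$$

Here $\alpha>2$, the noises are independent $\mathcal{CN}(0,\mathbf I)$ vectors, and $\mathbf G_{j,i}$ has i.i.d. $\mathcal{CN}(0,1)$ entries. Different node pairs fade independently. The two directions of a pair may be independent, or reciprocal as in [1]. The matrices are drawn once and are known to all nodes.

The schedule may depend on the matrices, but not on the messages or the noise. For every $\mathcal S$ and $i\in\mathcal S$, the average of $\|\mathbf x_i\|^2$ over the slots that use $\mathcal S$ is at most $P$.

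A set $\mathcal A\supseteq\{0,n\}$ of nodes are terminals, and $\rho$ is the smallest distance between two of them. Terminal $a$ has an independent message of rate $R_{ab}$ for each other terminal $b$. The two-way network is the case $\mathcal A=\{0,n\}$. Let $\mathcal C$ be the capacity region for the given realization.

If all other nodes formed one array, terminal $a$ would have the uplink and downlink capacities

$$U_a=\max_{\operatorname{tr}\mathbf Q\le P}\log\det\Big(\mathbf I+\mathbf Q\sum_{j\ne a}\mathbf H_{j,a}^\dagger\mathbf H_{j,a}\Big),\qquad
D_a=\max_{\operatorname{tr}\mathbf Q_{jj}\le P\ \forall j}\log\det\big(\mathbf I+\mathbf H_a\mathbf Q\mathbf H_a^\dagger\big).$$

Here $\mathbf Q\succeq0$, $\mathbf H_a=[\mathbf H_{a,j}]_{j\neq a}$, and logarithms are to base 2. Define

$$\mathcal C^\star=\Big\{\mathbf R\ge0:\ \frac{\sum_bR_{ab}}{U_a}+\frac{\sum_bR_{ba}}{D_a}\le1\ \text{ for all }a\in\mathcal A\Big\}. \tag{2}$$

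We always have $\mathcal C\subseteq\mathcal C^\star$. Indeed, suppose that $a$ transmits in a fraction $\tau_a$ of the slots. The two cuts around $a$ and the concavity of $\log\det$ give $\sum_bR_{ab}\le\tau_aU_a$ and $\sum_bR_{ba}\le(1-\tau_a)D_a$. This bound holds even if the relays are full-duplex and wired together.

The problem is to bound the gap

$$g=\inf\{\gamma\ge0:\ (\mathbf R-\gamma\mathbf 1)^+\in\mathcal C\ \text{ for all }\mathbf R\in\mathcal C^\star\}.$$

**Theorem 1.** *Fix $M$, $\alpha>2$, $|\mathcal A|$ and $\delta>0$. There are constants $C,P_0$ with the following property. Suppose that $P\ge P_0$, that $\log n\le P^{1/(3\alpha)}$, and that either*

*(i) $|\mathcal A|=2$ and $n\ge P^\delta$, or*

*(ii) $|\mathcal A|\ge3$ and $\rho\ge P^{1/\alpha+\delta}$.*

*Then, with probability at least $1-C/\log P$ over the fading,*

$$g\le C\,\frac{(\log\log P)^2}{\log P}.$$

**Theorem 2.** *Let $|\mathcal A|=2$ and $\epsilon>0$. There is a constant $g_0=g_0(M,\alpha,\epsilon)$ such that $\Pr(g\le g_0)\ge1-\epsilon$ for all $P\ge1$ and all $n\ge1$ with $\log n\le P^{1/(3\alpha)}$.*

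Write $\Lambda=\log P$. In proving Theorem 1, we take $P$ large and assume without loss of generality that $\delta\le1/\alpha$. Constants depend only on $M,\alpha,|\mathcal A|,\delta$. The channel matrix from a node set $\mathcal E$ to a node set $\mathcal V$ is denoted by $\mathbf H[\mathcal V,\mathcal E]$. We use three standard facts.

**Property 1.** Let a codebook be drawn i.i.d. $\mathcal{CN}(0,\boldsymbol\Sigma)$. Suppose that the transmitted letters $\mathbf s$ and their estimates $\hat{\mathbf s}$ form an i.i.d. sequence of pairs, independent of the other codewords. If $\mathbb E(\hat{\mathbf s}-\mathbf s)(\hat{\mathbf s}-\mathbf s)^\dagger\preceq\boldsymbol\Omega$, then every rate below $\log\det\boldsymbol\Sigma-\log\det\boldsymbol\Omega$ is decodable. This follows from $I(\mathbf s;\hat{\mathbf s})\ge h(\mathbf s)-h(\hat{\mathbf s}-\mathbf s)$. The error need not be independent of $\mathbf s$.

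**Property 2.** Let $[\cdot]_\Delta$ round each real and imaginary part toward zero to a multiple of $\Delta$. It does not increase power, and its squared error is at most $2\Delta^2$ per antenna. A random vector in $\Delta(\mathbb Z+\mathrm i\mathbb Z)^M$ with second moment $\sigma^2$ has entropy at most $M\log(1+\sigma^2/\Delta^2)+O(1)$.

**Property 3.** For any random vectors $\mathbf u,\mathbf w$ and any $\theta>0$,

$$\mathbb E(\mathbf u+\mathbf w)(\mathbf u+\mathbf w)^\dagger\preceq(1+\theta)\,\mathbb E\mathbf u\mathbf u^\dagger+(1+1/\theta)\,\mathbb E\|\mathbf w\|^2\,\mathbf I.$$

Our schemes have finitely many phases, each with a fixed transmit set and fresh independent Gaussian codebooks. Block lengths tend to infinity with the network fixed. We analyze the ideal execution, in which every decoded value is replaced by the true one. The real execution agrees with it until the first error, so a union bound suffices.

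In the ideal execution, the indices sent in a phase are independent of that phase's codebooks and noise. All signals within a phase are therefore i.i.d. over time, and Property 1 applies. Every mean power will be strictly below $P$. A node whose signal would exceed the budget of a phase stays silent, which is an error event of vanishing probability.

## III. Transport problem

We first show that the line can carry many streams in parallel. Set

$$J=\lceil\Lambda^{8/(\alpha-2)}\rceil,\quad K=J\lceil\Lambda^3\rceil,\quad Z=(K+1)(2J+1),\quad d=\lfloor\tfrac12\min(\rho,P^{1/\alpha})\rfloor. \tag{3}$$

The numbers $J,K,Z$ are bounded by powers of $\Lambda$, whereas $d\ge P^\delta/3$. The hypotheses of Theorem 1 also give $\log n=O(d^{1/3})$.

### A. Matched-filter transport algorithm

Cut each interval between consecutive terminals into at least two *spans* with integer lengths in $[d,2d]$. Call the endpoints of the spans *stations*.

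A *route* is a run of consecutive stations, traversed in one direction, with an ordered list of $K$ distinct nodes within distance $Z$ of each station. The $k$th nodes of these lists form *lane* $k$. Only the first antenna of each node is used, and the scalar gains are written $h_{j,i}$. The relaying rule is that of [9], [10], but here arbitrarily many spans interfere with one another.

---

**Algorithm 1: Transport along a route**

**Initialize.** In the middle third of each span, reserve $K$ disjoint groups of $L=\lfloor d/(4K)\rfloor$ relays, one group per lane. For a relay $r$, let $i(r)$ and $j(r)$ be the sender and receiver of its lane in that span.

**In each round,** perform these steps on all odd spans together, and then on all even spans:

1. The senders transmit codewords of power $P/2$, and the relays listen.
2. Relay $r$ transmits $\beta\omega_ry_r$, where $|\omega_r|=1$ and $h_{j(r),r}\,\omega_r\,h_{r,i(r)}\ge0$.
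3. Each receiver decodes its own lane and treats everything else as noise.

---

### B. Rate analysis

**Lemma 1.** *Fix a route independently of the fading. For a suitable $\beta$, the following holds with probability at least $1-e^{-cd^{2/5}}$. All $K$ lanes can simultaneously carry $b$ bits each from the first station to the last in $5b$ slots, with error probability tending to zero as $b\to\infty$.*

*Proof:* Fix a parity. Let $i$, $j$ and $r$ range over the active senders, receivers and relays, which are disjoint sets. Every relay is at distance at least $d/4$ from every sender and receiver, and stations are at least $d$ apart. Hence

$$\sum_i|r-i|^{-\alpha}\le CKd^{-\alpha},\qquad\sum_r|j-r|^{-\alpha}\le CKLd^{-\alpha}. \tag{4}$$

Receiver $j$ observes

$$y_j=\beta\sum_if_{ji}x_i+\beta\sum_rh_{j,r}\omega_rz_r+z_j,\qquad f_{ji}=\sum_rh_{j,r}\omega_rh_{r,i}.$$

For fixed $(j,i)$, the summands of $f_{ji}$ are independent. The modulus of the $r$th summand is $w_r=(|j-r||r-i|)^{-\alpha/2}$ times a product of two standard Rayleigh variables. Its subexponential norm is therefore $O(w_r)$.

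If $(j,i)\ne(j(r),i(r))$, one Gaussian factor is independent of the remaining factors, so the summand has mean zero. Otherwise its mean is $\pi w_r/4$, and $w_r\ge(2d)^{-\alpha}$. Thus $\mathbb Ef_{ji}\ge cLd^{-\alpha}$ for the intended sender, and $\mathbb Ef_{ji}=0$ for all other senders.

Bernstein's inequality [15, Theorem 2.8.1] bounds the probability that a sum of independent centered real variables with subexponential norms $k_r$ exceeds $t$ in modulus by

$$2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_r k_r^2},\frac{t}{\max_r k_r}\Big\}\Big).$$

Put $\lambda=d^{2/5}$ and apply this to real and imaginary parts. Outside an event of probability $Cn^2e^{-c\lambda}$, we have $|f_{ji}-\mathbb Ef_{ji}|^2\le\lambda^2\sum_rw_r^2$ for all $(j,i)$, and every scalar gain has squared modulus at most $\lambda$ times its variance. Since $\log n=O(d^{1/3})$, this probability is as small as claimed. By (4),

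$$\sum_i|f_{ji}-\mathbb Ef_{ji}|^2\le C\lambda^2K^2Ld^{-2\alpha},\qquad\sum_r|h_{j,r}|^2\le C\lambda KLd^{-\alpha}.$$

As $Pd^{-\alpha}\ge1$, each relay receives power at most $C\lambda KPd^{-\alpha}$. Choosing $\beta^2=c_1d^\alpha/(\lambda K)$ with $c_1$ small keeps its transmit power below $P/2$.

The useful term $\beta(\mathbb Ef_{ji})x_i$ has power at least $c\beta^2L^2d^{-2\alpha}P$. Its ratios to the remaining signal terms, the forwarded noise and the receiver noise are at least

$$\frac{cL}{\lambda^2K^2},\qquad\frac{cL}{\lambda K},\qquad\frac{cL^2}{\lambda K},$$

respectively. All three tend to infinity. By Property 1, one bit per codeword letter is decodable, and a round uses four slots per letter.

On a route with $\ell$ spans, split the data into $4\ell$ packets and pipeline them for $5\ell$ rounds. This takes $5b$ slots. ■

## IV. Joint Access and Transport

### A. Neighborhoods and hubs

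For a terminal $a$, let $\mathcal N_a=\{j:1\le|j-a|\le J\}$ be its *neighborhood*, and let $\mathcal E_a=\{a\}\cup\mathcal N_a$. Put

$$\mathbf W_a=\mathbf H[\mathcal N_a,a]^\dagger\mathbf H[\mathcal N_a,a],\qquad\mathbf F_a=\mathbf H[a,\mathcal N_a],$$

$$\tilde U_a=\log\det(P\mathbf W_a/M),\qquad\tilde D_a=\max_{\operatorname{tr}\mathbf Q_{jj}\le P\ \forall j}\log\det(\mathbf F_a\mathbf Q\mathbf F_a^\dagger).$$

Let $\mathbf Q_a$ attain the last maximum. Fix a node $a'$ adjacent to $a$, and define

$$\xi_a=\sum_{|j-a|>J}(\|\mathbf H_{a,j}\|+\|\mathbf H_{j,a}\|),\qquad\mu_a=\max\{\|\mathbf H_{a,a'}^{-1}\|_F^2,\ \|\mathbf H_{a',a}^{-1}\|_F^2\}.$$

**Lemma 2.** *For any $J\ge1$ and $P>0$, both $U_a-\tilde U_a$ and $D_a-\tilde D_a$ are at most $M\log\kappa$, where $\kappa=1+\xi_a+\mu_a(\xi_a+\xi_a^2+1/P)$.*

*Proof:* We have $\operatorname{tr}\mathbf W_a^{-1}\le\mu_a$. The Gram matrix in the definition of $U_a$ is therefore at most $\mathbf W_a+\xi_a^2\mathbf I\preceq(1+\mu_a\xi_a^2)\mathbf W_a$. The arithmetic-geometric mean inequality gives

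$$U_a\le\log\det\mathbf W_a+\max_{\operatorname{tr}\mathbf Q\le P}\log\det\big(\mathbf W_a^{-1}+(1+\mu_a\xi_a^2)\mathbf Q\big)\le\tilde U_a+M\log\kappa.$$

For $D_a$, Minkowski's inequality shows that the nodes outside $\mathcal N_a$ contribute a signal of power at most $P\xi_a^2$. Let $\mathbf Q'$ be the restriction of a feasible $\mathbf Q$ to $\mathcal N_a$. Property 3 gives

$$\mathbf I+\mathbf H_a\mathbf Q\mathbf H_a^\dagger\preceq(1+\xi_a)\mathbf F_a\mathbf Q'\mathbf F_a^\dagger+\nu\mathbf I,\qquad\nu=1+P(\xi_a+\xi_a^2).$$

The term $\nu\mathbf I$ is produced by the covariance $\nu\mathbf H_{a,a'}^{-1}\mathbf H_{a,a'}^{-\dagger}$ at node $a'$, whose trace is at most $\nu\mu_a$. So the right side equals $\mathbf F_a\mathbf Q''\mathbf F_a^\dagger$ with $\operatorname{tr}\mathbf Q''_{jj}\le\kappa P$ for all $j$. ■

The *zone* of $a$ consists of the nodes within distance $Z$ of $a$. In this zone, outside $\mathcal E_a$, fix $K$ disjoint *hubs* $\mathcal V_a^1,\dots,\mathcal V_a^K$, each with $|\mathcal E_a|$ nodes. For $\mathcal B\subseteq\mathcal A$, write $\mathcal N_{\mathcal B},\mathcal E_{\mathcal B},\mathcal V^k_{\mathcal B}$ for the unions over $a\in\mathcal B$.

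**Lemma 3.** *There is a constant $C_0\ge2$ such that, for $\Theta=\Lambda^{C_0}$, the following hold with probability $1-O(1/\Lambda)$.*

*(a) The zones contain at most $\Theta$ antennas in total. The matrix of all links among them has Frobenius norm at most $\Theta$. Its part joining different zones has Frobenius norm at most $\Theta\rho^{-\alpha/2}$.*

*(b) For all $k$ and all nonempty $\mathcal B$, the inverses of $\mathbf H[\mathcal V_{\mathcal B}^k,\mathcal E_{\mathcal B}]$ and $\mathbf H[\mathcal E_{\mathcal B},\mathcal V^k_{\mathcal B}]$ have norm at most $\Theta$.*

*(c) For all $a$, we have $\xi_a\le\Lambda^{-3}$ and $\mu_a\le\Lambda^2$.*

*Proof:* Different zones are at least $\rho/2$ apart, so (a) follows from Markov's inequality.

Let $\mathbf X$ be an $m\times m$ matrix with independent centered complex Gaussian entries of variances at least $\sigma^2$. Then $\|\mathbf X^{-1}\|_F^2$ is the sum, over the rows, of the inverse squared distance from that row to the span of the others. Given the other rows, this distance is the modulus of a complex Gaussian variable of variance at least $\sigma^2$. A union bound yields

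$$\Pr(\|\mathbf X^{-1}\|_F>t)\le m^2/(\sigma^2t^2). \tag{5}$$

Apply (5) with $t=\Theta/2$ to the $2K|\mathcal A|$ matrices in (b) that have $|\mathcal B|=1$. Here $m\le M(2J+1)$ and $\sigma^2\ge(2Z)^{-\alpha}$, so the total failure probability is $O(1/\Lambda)$ for large $C_0$. For general $\mathcal B$, the block-diagonal part has least singular value at least $2/\Theta$. The rest has norm at most $\Theta\rho^{-\alpha/2}\le1/\Theta$. This proves (b).

Finally, $\mathbb E\xi_a=O(J^{1-\alpha/2})=O(\Lambda^{-4})$. Markov's inequality and (5) give (c). ■

From now on we assume (a)–(c). Lemma 2 then gives

$$U_a\le\tilde U_a+O(1/\Lambda),\qquad D_a\le\tilde D_a+O(1/\Lambda),\qquad U_a,D_a\le M\Lambda+O(\log\Lambda). \tag{6}$$

### B. Access algorithm

Consider a *segment* of $T$ slots in which the terminals in $\mathcal T$ transmit and those in $\mathcal L=\mathcal A\setminus\mathcal T$ listen. One hub per terminal is active, and we omit its index $k$.

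For now, assume a *controller* that supplies the signals of $\mathcal V_{\mathcal L}$ before the segment and collects the samples of $\mathcal V_{\mathcal T}$ after it. Section IV-C implements these exchanges over the air. Set

$$P'=(1-1/\Lambda)P,\qquad\Delta=\Theta^{-5},\qquad\eta=C_1(\log\Lambda)/\Lambda,$$

where $C_1$ is a large constant. The segment has three phases, of lengths $\eta T$, $(1-2\eta)T$ and $\eta T$. The terminals send or receive data in all three.

---

**Algorithm 2: Access in one segment**

**In every phase,** the nodes of $\mathcal V_{\mathcal T}$ listen and store $[\mathbf y]_\Delta$.

**Phases 1 and 3:**

1. Each $a\in\mathcal T$ sends a data codeword of covariance $(P'/M)\mathbf I$. Each $j\in\mathcal N_{\mathcal T}$ sends a codeword of covariance $(P^\delta/M)\mathbf I$.
2. For each $i\in\mathcal E_{\mathcal L}$, the controller selects a codeword $\mathbf s_i$ of covariance $P\Theta^{-4}\mathbf I$. The nodes of $\mathcal V_{\mathcal L}$ send $\big[\mathbf H[\mathcal E_{\mathcal L},\mathcal V_{\mathcal L}]^{-1}\mathbf s\big]_\Delta$, and the nodes of $\mathcal E_{\mathcal L}$ listen.
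3. In Phase 1, the codeword for $j\in\mathcal N_{\mathcal L}$ describes the sequence $\mathbf u_j$ defined below. In Phase 3, the codeword of $j\in\mathcal N_{\mathcal T}$ carries a random hash of its Phase 2 samples. The other relay codewords carry dummy data.

**Phase 2:**

1. Each $a\in\mathcal T$ sends a data codeword of covariance $(P'/M)\mathbf I$. Each $j\in\mathcal N_{\mathcal T}$ listens and stores $[\mathbf y_j]_\Delta$.
2. For each $a\in\mathcal L$, the controller selects a data codeword $\mathbf v^a=(\mathbf v_j)_{j\in\mathcal N_a}$ of covariance $(P'/P)\mathbf Q_a$ and puts $\mathbf s_a=\mathbf F_a\mathbf v^a$. Relay $j\in\mathcal N_a$ sends the coarse version $\mathbf u_j=[\mathbf v_j]_{\sqrt P\Delta}$.
3. The nodes of $\mathcal V_{\mathcal L}$ send the correction $\big[\mathbf H[\mathcal E_{\mathcal L},\mathcal V_{\mathcal L}]^{-1}\mathbf e\big]_\Delta$. Here $\mathbf e_a=\mathbf s_a-\sum_{j\in\mathcal N_{\mathcal L}}\mathbf H_{a,j}\mathbf u_j$ for $a\in\mathcal L$, and $\mathbf e_j=0$ for $j\in\mathcal N_{\mathcal L}$.

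---

**Lemma 4.** *Let $\varepsilon=(\log\Lambda)^2/\Lambda$. Algorithm 2 meets the power constraints, and each active hub node exchanges $O(\Lambda T)$ bits with the controller. As $T\to\infty$, the controller decodes each $a\in\mathcal T$ at rate $U_a-O(\varepsilon)$, and each $a\in\mathcal L$ decodes at rate $D_a-O(\varepsilon)$. In case (i), the last assertion assumes that $a$ is given the signal sent by the other terminal.*

*Proof:* We repeatedly use that any fixed power of $\Theta$ is $o(P^\delta)$.

*Step 1: Powers and hub traffic.* In Phases 1 and 3, the total hub power is at most $\Theta^2\cdot\Theta\cdot P\Theta^{-4}=P/\Theta$. In Phase 2, each relay of $\mathcal N_{\mathcal L}$ has power at most $P'$. The vector $\mathbf e$ consists of rounding errors within a zone and signals from other zones. By (a),

$$\mathbb E\|\mathbf e\|^2\le4\Theta^3P\Delta^2+2\Theta^3P\rho^{-\alpha}=O(P\Theta^{-7}).$$

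By (b), the hub power in Phase 2 is $O(P\Theta^{-5})$. Every stored or transmitted hub letter has entropy $O(\Lambda)$ by Property 2. Lossless source coding gives the traffic bound.

*Step 2: Downlink.* A listening terminal receives $\mathbf s_a+\mathbf z_a$ and three disturbances:

- The rounding at the hubs contributes power at most $2\Theta^3\Delta^2=2\Theta^{-7}$.
- The relays in $\mathcal N_{\mathcal T}$ contribute at most $\Theta^3P^\delta\rho^{-\alpha}\le\Theta^3P^{-\delta}$.
- The terminals in $\mathcal T$ are subtracted in case (i). In case (ii), they contribute at most $\Theta^3P\rho^{-\alpha}\le\Theta^3P^{-\delta}$.

Their sum has power $O(\Theta^{-7})$. By Property 3 with $\theta=1/\Lambda$, the error in estimating $\mathbf s_a$ has second moment matrix at most $(1+O(1/\Lambda))\mathbf I$. Property 1 gives the rate $\tilde D_a-O(1/\Lambda)$ in Phase 2, and $M\Lambda-O(\log\Lambda)$ in Phases 1 and 3.

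In Phase 1, a relay $j\in\mathcal N_{\mathcal L}$ treats all uplink signals as noise. It sees $\mathbf s_j$ with error power $O(\Theta^3P^{1-\alpha\delta})$, so it decodes at rate $M\alpha\delta\Lambda-O(\log\Lambda)$. By Property 2, the sequence $\mathbf u_j$ needs only $O(T\log\Lambda)$ bits. These fit in $\eta T$ slots when $C_1$ is large.

*Step 3: Uplink through the hubs.* The controller knows every signal sent by $\mathcal V_{\mathcal L}$ and $\mathcal N_{\mathcal L}$. It subtracts their contribution from the hub samples and applies $\mathbf H[\mathcal V_{\mathcal T},\mathcal E_{\mathcal T}]^{-1}$. In every phase, this estimates the signals of $\mathcal E_{\mathcal T}$ with error power $O(\Theta^3)$.

In Phases 1 and 3, the controller therefore decodes each terminal at rate $M\Lambda-O(\log\Lambda)$, and each relay at rate $M\delta\Lambda-O(\log\Lambda)$.

*Step 4: Recovering the neighborhood samples.* From the Phase 2 estimate and the known downlink signals, the controller forms a prediction $\hat{\mathbf y}_j$ for each $j\in\mathcal N_{\mathcal T}$. By (a), $\mathbb E\|\mathbf y_j-\hat{\mathbf y}_j\|^2=O(\Theta^5)$.

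The differences $[\mathbf y_j]_\Delta-[\hat{\mathbf y}_j]_\Delta$ are i.i.d. and have entropy $O(\log\Lambda)$ by Property 2. With probability tending to one, the stored sequence thus lies in a list of $2^{O(T\log\Lambda)}$ candidates known to the controller. A random hash of $O(T\log\Lambda)$ bits identifies it. By Step 3, this hash fits in Phase 3 when $C_1$ is large.

*Step 5: Uplink in Phase 2.* After subtracting the downlink signals, the controller holds

$$\tilde{\mathbf y}=\mathbf H[\mathcal N_{\mathcal T},\mathcal T]\mathbf x+\mathbf z+\mathbf q,\qquad\|\mathbf q\|^2\le2\Theta\Delta^2.$$

Let $\mathbf B$ be block diagonal with blocks $\mathbf W_a^{-1}\mathbf H[\mathcal N_a,a]^\dagger$. By (c), $\|\mathbf B\|^2\le\Lambda^2\le\Theta$. By (a), $\mathbf B\mathbf H[\mathcal N_{\mathcal T},\mathcal T]=\mathbf I+\boldsymbol\Xi$ with $\|\boldsymbol\Xi\|\le\Lambda\Theta\rho^{-\alpha/2}$. Hence

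$$(\mathbf I+\boldsymbol\Xi)^{-1}\mathbf B\tilde{\mathbf y}=\mathbf x+\mathbf B\mathbf z+\mathbf w,\qquad\mathbb E\|\mathbf w\|^2=O(\Theta^{-8}).$$

Block $a$ of $\mathbf B\mathbf z$ has covariance $\mathbf W_a^{-1}\succeq\Theta^{-2}\mathbf I$. By Property 3 with $\theta=1/\Lambda$, the error in estimating $\mathbf x_a$ has second moment matrix at most $(1+O(1/\Lambda))\mathbf W_a^{-1}$. Property 1 gives the rate $\tilde U_a-O(1/\Lambda)$.

*Step 6: Averaging.* By (6), the uplink rate over the segment is at least

$$(1-2\eta)\big(U_a-O(1/\Lambda)\big)+2\eta\big(U_a-O(\log\Lambda)\big)=U_a-O(\varepsilon).$$

The same calculation applies to $D_a$. ■

### C. Proof of Theorem 1

Fix a list of $K$ nodes within distance $Z$ of every station. The first station after node 0 is not a terminal. Its listed nodes serve as controllers $1,\dots,K$.

For each terminal $a$ and each $i\le|\mathcal E_a|$, the $i$th nodes of $\mathcal V_a^1,\dots,\mathcal V_a^K$ form another list at station $a$. Join it to the controllers by one route in each direction, using the fixed lists at the intermediate stations. This defines $O(J)$ routes. With probability $1-O(1/\Lambda)$, the conclusion of Lemma 1 holds for all of them and that of Lemma 3 holds as well. This event does not depend on the target rates.

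Given $\mathbf R\in\mathcal C^\star$, put $\tau_a=\sum_bR_{ab}/U_a$. Then $\sum_bR_{ba}\le(1-\tau_a)D_a$.

A *block* of $T$ slots contains one segment for each $\mathcal T\subseteq\mathcal A$, of relative length $\prod_{a\in\mathcal T}\tau_a\prod_{a\notin\mathcal T}(1-\tau_a)$. Terminal $a$ thus transmits in a fraction $\tau_a$ of the block. By Lemma 4, one block can upload messages of rates $(\mathbf R-C\varepsilon\mathbf 1)^+$ to a controller, and download messages of the same rates from it.

A *frame* consists of $K$ blocks followed by a transport period. Block $k$ uses the hubs $\mathcal V_a^k$ and controller $k$. The transport period has three steps:

1. The stored hub samples travel to the controllers.
2. Each controller decodes the messages of its block and encodes them for delivery in its block of the next frame.
3. The resulting hub signals travel to the hubs.

The routes are used one at a time, and each serves all $K$ controllers at once. By Lemmas 1 and 4, the transport period lasts $O(J\Lambda T)$ slots. By (3), this is a fraction $O(\Lambda^{-2})$ of the $KT$ access slots. All rates are $O(\Lambda)$, so transport costs $O(1/\Lambda)$ bit per slot.

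Run $F+1$ frames, preceded by one transport period. The first frame downloads dummy messages, and the last frame uploads known dummy messages.

It remains to supply the side information in case (i). The terminals decode backward. The signal sent by the other terminal in frame $F+1$ is known. Decoding frame $f+1$ reveals all messages that the other terminal uploaded in frame $f$, and hence its signal in frame $f$. This is what Lemma 4 requires for decoding frame $f$. No transmission depends on what a terminal decodes, so the delay is harmless.

Letting $T\to\infty$ and then $F\to\infty$ gives $g=O(\varepsilon)$. ■

### D. Short networks: proof of Theorem 2

Here $O_p(1)$ denotes a quantity bounded in probability, uniformly in $n$ and $P\ge1$. Lemma 2 with $J=1$, together with the lower bound from one adjacent link, gives

$$U_a=M\Lambda+O_p(1),\qquad D_a=M\Lambda+O_p(1). \tag{7}$$

This settles bounded $P$. For large $P$ and $n\ge P^{1/(3\alpha)}$, Theorem 1 applies. Assume therefore that $n^\alpha<P^{1/3}$.

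By (2) and (7), the sum rate in $\mathcal C^\star$ is at most $M\Lambda+O_p(1)$. By time sharing and symmetry, it suffices to achieve $M\Lambda-O_p(1)$ from node $0$ to node $n$. For $n\le4$, the direct link does so.

For $n\ge5$, let node $0$ always transmit and node $n$ always listen. Let the relay groups $\{1,n-1\}$ and $\{2,n-2\}$ transmit in alternate slots, and discard all other nodes. Apply noisy network coding [4, Theorem 1] to pairs of slots, with inputs $\mathcal{CN}(0,\frac P{2M}\mathbf I)$ and unit-variance Gaussian quantization noise (see also [5, Section VI]). It achieves, per pair of slots, every rate below

$$\min_{\Omega:\ 0\in\Omega,\ n\notin\Omega}\ \sum_{t=1}^2\log\det\Big(\mathbf I+\frac P{4M}\mathbf H_{\Omega,t}\mathbf H_{\Omega,t}^\dagger\Big)-4M.$$

Here $\mathbf H_{\Omega,t}$ joins the transmitters in $\Omega$ to the listeners outside $\Omega$ in slot $t$. Deleting rows or columns cannot increase these determinants.

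If $\Omega$ contains none or all of the four relays, a link of length at most two crosses the cut in each slot. The sum is then at least $2M\Lambda-O_p(1)$.

Otherwise there are relays $i\in\Omega$ and $j\notin\Omega$ in different groups. One slot contains the $2M\times2M$ submatrix $\mathbf H[\{j,n\},\{0,i\}]$, and the other contains $\mathbf H_{n,0}$. All entries have variance at least $P^{-1/3}$. By (5), the sum is at least $3M\cdot\frac23\Lambda-O_p(1)=2M\Lambda-O_p(1)$. ■

## V. Comparative results

### A. Weighted max-min rate

The objective of [1] is weighted max-min fairness. Its end-to-end counterpart follows directly from (2).

**Corollary 1.** *Fix priorities $\Gamma_{ab}\ge0$, not all zero. Under the hypotheses of Theorem 1, with probability $1-O(1/\log P)$,*

$$\max_{\mathbf R\in\mathcal C}\ \min_{\Gamma_{ab}>0}\frac{R_{ab}}{\Gamma_{ab}}=\min_{a\in\mathcal A}\Big(\frac{\sum_b\Gamma_{ab}}{U_a}+\frac{\sum_b\Gamma_{ba}}{D_a}\Big)^{-1}-O\Big(\frac{(\log\log P)^2}{\log P}\Big),$$

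*where the last constant also depends on the priorities.*

For example, take two terminals, equal priorities and $M=1$. Expanding with (7), the best rate per direction is

$$\frac12\log P+\min_{a\in\{0,n\}}\Big[\frac14\log\sum_{j\ne a}|h_{j,a}|^2+\frac12\log\sum_{j\ne a}|h_{a,j}|\Big]+o(1)$$

in probability. Far nodes enter this formula only as gains. The links between relays do not appear at all.

### B. Comparative scheme: hop-by-hop beamforming

In the scheme of [1], alternate nodes send one stream to each neighbor, and interference is treated as noise. The usual dimension count for interference alignment [16] shows that this scheme saturates on long lines, even when it is globally optimized.

**Proposition 1.** *For fixed $n\ge8M-5$, the optimal max-min link SINR of this scheme is almost surely bounded as $P\to\infty$.*

*Proof:* Consider the $m=4M-2$ disjoint links $2l\to2l+1$, for $0\le l<m$. For unit transmit and receive weights, let $G_{l,k}=|\mathbf r_l^\dagger\mathbf H_{2l+1,2k}\mathbf t_k|^2$. Any power allocation satisfies

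$$\mathrm{SINR}_l\,\mathrm{SINR}_k\,G_{l,k}G_{k,l}\le G_{l,l}G_{k,k}\qquad(l\ne k).$$

If the minimum SINR were unbounded, compactness would give weights with $G_{l,k}G_{k,l}=0$ for all $l\ne k$. For each of the finitely many choices of vanishing factors, this places one nontrivial linear condition on each of $m(m-1)/2$ independent matrices. The weights, up to phase, have complex dimension $2m(M-1)<m(m-1)/2$. The channels admitting such weights therefore form a null set. ■

In contrast, for the same fixed $n$, Theorem 2 gives each direction the rate $\frac M2\log P-O_p(1)$.

## VI. Conclusion

We determined, up to a vanishing gap, the high-SNR capacity region of long half-duplex MIMO two-way multihop lines with static Rayleigh fading. In the range of Theorem 1, only the uplink and downlink capacities of the terminals matter. Full-duplex relays and a wired central processor would bring no asymptotic gain.

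The results are asymptotic and the constants are large. The scheme uses global channel knowledge, long delays, a freely designed schedule and the independent fading of far links. It remains open whether the gap also vanishes when the number of hops grows more slowly than every power of the SNR.
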